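\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\conv}{\operatorname{conv}}

\title{Local rigidity and convex recovery of inscribed polytopes\\ via exterior angles at edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rivin proved that an inscribed 3-polytope is determined, up to M\"obius transformations, by its hyperbolic exterior angles, and he described the possible angles by linear inequalities. In this paper, we study the exterior solid angles at the edges of inscribed polytopes of any dimension $d\ge3$. We prove that these angles determine the polytope up to finitely many M\"obius classes, with a bound that depends only on the number of vertices. For $d=4$ and a given combinatorial type, the class is unique. We show that the angles satisfy Rivin's inequalities, which gives a necessary condition for inscribability that can be tested in polynomial time. Finally, we obtain the angles from the gradient of a strictly concave function of the Gram matrix. This yields a convex program, independent of $d$, that has any given inscription as its unique solution for suitable edge weights depending on that inscription. Uniqueness from the angles for $d\ge5$ remains open.
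\end{abstract}

\section{Introduction}

We study the \emph{inscriptions} of a polytope, that is, its realizations with every vertex on the unit sphere. A polytope that has one is called \emph{inscribable}. Steiner \cite{steiner} raised the question of inscribability in 1832, and Steinitz \cite{steinitz} found the first non-inscribable polytopes in 1928. In 1996, Rivin \cite{rivin96} described all inscriptions of a 3-polytope by regarding them as ideal hyperbolic polyhedra. Write the exterior dihedral angle at an edge $e$ as $2\pi\theta_e$, and let $\theta(\partial U)$ be the sum of $\theta_e$ over the edges that leave a set $U$ of vertices. For a 3-polytope with $n$ vertices and edge set $E$, the possible angles are the solutions of
\begin{equation}\label{eq:rivin}\tag{R}
\begin{aligned}
\theta_e&>0, && e\in E,\\
\theta(\partial U)&=1, && |U|=1,\\
\theta(\partial U)&>1, && 2\le |U|\le n-2.
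\end{aligned}
\end{equation}
Each solution belongs to exactly one inscription up to M\"obius transformations, and this inscription can be found by maximizing a concave function \cite{rivin94}.

In higher dimensions, one cannot expect an equally simple existence criterion. When the dimension is part of the input, recognizing the face lattices of inscribed polytopes is as hard as the existential theory of the reals \cite{apt}. Padrol and Ziegler \cite[Section 2]{pz} asked for strong conditions for inscribability in higher dimensions. Obstructions of special kinds appear in \cite{doolittle,gz,gj}, and Firsching \cite{firsching} inscribed many small polytopes by nonlinear optimization.

Our starting point is the work of Chen, Gouveia, Hare and Wiebe \cite{cghw}. They expressed inscribability as a rank minimization problem for a Gram matrix that contains the slack matrix, and they approximated it by a weighted semi-definite program (SDP) that does not involve the dimension. They found weights for which the SDP is tight for polygons, simplices, cubes and cross-polytopes. They also asked for general certificates of non-inscribability.

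In this paper, we show that much of Rivin's theory holds in every dimension once $\theta_e$ is taken to be the exterior \emph{solid} angle at the edge $e$. Our main result, Theorem~\ref{thm:main}, states that only finitely many inscribed polytopes of dimension at least three have given edge angles, up to M\"obius transformations. Neither the dimension nor the combinatorial type has to be prescribed. For 4-polytopes of a given type, there is at most one (Theorem~\ref{thm:four}). We also prove that \eqref{eq:rivin} is necessary for inscribability for all $d\ge3$ (Theorem~\ref{thm:lp}). Lastly, we give a convex program on the Gram matrix of the vertices that is tight, for suitable weights, for every inscribable polytope with at least four vertices (Theorem~\ref{thm:tight}). Its objective is nonlinear, and we do not give a method for finding the weights from the combinatorial type.

The key step is a formula that writes the variation of the edge angles as a positive combination of the variations of the dihedral angles of the 3-faces. The coefficient of a 3-face is the same for all of its edges. As a result, the concavity behind Rivin's theorem passes to all dimensions.

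Several of our ingredients are known. The equations in \eqref{eq:rivin} are the polar form of the solid angle count of Gr\"unbaum and Jucovi\v c \cite{gj}; see also \cite[Section 2]{pz}. The 3-dimensional estimate that we use is due to Rivin \cite{rivin94}, and Bobenko, Pinkall and Springborn \cite{bps} developed its dual form in terms of edge lengths. Our argument for $d=4$ is close to the rigidity theorem of Luo and Yang \cite{ly} for ideal polyhedral metrics on 3-manifolds. A different convex program is due to Winter \cite{winter}. It recovers a polytope up to affine equivalence from its edge lengths and the Wachspress coordinates of an interior point.

After fixing notation, we define the edge angles and prove \eqref{eq:rivin} in Section~\ref{sec:angles}. Section~\ref{sec:rigidity} contains the variation formula and the rigidity theorems. In Section~\ref{sec:convex}, we formulate the convex program and prove that it is tight. Section~\ref{sec:conclusion} lists the questions that remain, and Appendix~\ref{app:gradient} contains a gradient computation.

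\subsection{Notation}

The vertices of a polytope are labeled $v_1,\ldots,v_n$, and we identify a face with its set of labels. Two polytopes have the same \emph{type} if they have the same faces. An \emph{inscribed polytope} has its vertices on the unit sphere of some $\R^r$ and need not be full-dimensional. An \emph{inscription} of a $d$-polytope is an inscribed polytope in $\R^d$ of the same type. For $i\ne j$, we set
\[
D_{ij}=\|v_i-v_j\|^2,\qquad \ell_{ij}=\log D_{ij}.
\]
Primes mark the data of a second polytope, and dots denote derivatives along a family of polytopes.

We equip $\R\times\R^r$ with the Lorentzian form $\langle (s,v),(t,w)\rangle=v^\top w-st$ and set $x_i=(1,v_i)$. Then $\langle x_i,x_i\rangle=0$ and $\langle x_i,x_j\rangle=-D_{ij}/2$. The span of two or more of the $x_i$ contains a vector of negative square. Hence this span is nondegenerate and its orthogonal complement is Euclidean.

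Two inscribed polytopes are \emph{M\"obius equivalent} if there are $a_i>0$ with $D'_{ij}=a_ia_jD_{ij}$ for all $i\neq j$. Equivalently, $a_ix_i\mapsto x_i'$ extends to a linear isometry between the two spans. For inscriptions, this means that they differ by a projective transformation that preserves the sphere. The factors of any three vertices are determined by the distances among those three vertices in the two polytopes.

\section{A necessary condition using edge angles}\label{sec:angles}

In this section, we first define the exterior angles of an inscribed polytope and express them in terms of its vertex figures. We then prove that the edge angles satisfy \eqref{eq:rivin} and explain how this gives certificates of non-inscribability.

Let $P$ be an inscribed polytope and let $F$ be a face with $\dim F\ge1$. Denote
\[
F^\perp=\{y:\langle y,x_i\rangle=0,\ i\in F\},\qquad
C(F)=\{y\in F^\perp:\langle y,x_k\rangle\le0,\ k=1,\ldots,n\}.
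\]
The \emph{exterior angle} $\gamma(F)$ is the standard Gaussian measure of $C(F)$ in the Euclidean space $F^\perp$. In particular, $\gamma(P)=1$. The \emph{edge angles} are
\[
\theta_{ij}=\theta_{ij}(P)=\begin{cases}\gamma(\{i,j\}),&\text{if $ij$ is an edge of $P$},\\ 0,&\text{otherwise}.\end{cases}
\]
For an inscription with facet inequalities $1-h_j^\top x\ge0$, the numbers $-\langle(1,h_j),x_i\rangle$ are the entries of the slack matrix, and $C(F)$ is generated by the vectors $(1,h_j)$ of the facets that contain $F$. For $d=3$, the number $2\pi\theta_e$ is thus the angle between two hyperbolic facet normals, as in Rivin's theorem.

For a fixed vertex $i$, inversion at $v_i$ gives
\[
q_k=\frac{v_k-v_i}{D_{ik}}\quad(k\ne i),\qquad Q_i=\conv\{q_k:k\ne i\}.
\]
A direct computation shows that $v_i^\top q_k=-1/2$ and
\begin{equation}\label{eq:inversion}
\|q_j-q_k\|^2=\frac{D_{jk}}{D_{ij}D_{ik}}.
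\end{equation}
Thus $Q_i$ is a hyperplane section of the tangent cone of $P$ at $v_i$, that is, a vertex figure. Its faces are the sets $F/i=\conv\{q_k:k\in F\setminus\{i\}\}$ for the faces $F\ni i$.

\begin{lemma}\label{lem:link}
Let $F\ni i$ be a face with $\dim F\ge1$. Then $\gamma(F)$ is the Euclidean exterior angle of $Q_i$ at $F/i$, and so $\gamma(F)>0$. For a standard Gaussian vector $g$ and every $j\neq i$, we have
\begin{equation}\label{eq:prob}
\theta_{ij}=\Pr\left(g^\top q_j\ge g^\top q_k\text{ for all }k\ne i\right).
\end{equation}
In particular, $\sum_{j\ne i}\theta_{ij}=1$.
\end{lemma}

\begin{proof}
Every $y$ with $\langle y,x_i\rangle=0$ can be written uniquely as $y=2c\,x_i+(0,g)$ with $c\in\R$ and $g\perp v_i$. Then
\begin{equation}\label{eq:y}
\langle y,y\rangle=\|g\|^2,\qquad \langle y,x_k\rangle=D_{ik}\,(g^\top q_k-c).
\end{equation}
Hence $y\mapsto g$ is an isometry from $F^\perp$ onto the space of $g\perp v_i$ for which $g^\top q$ is constant on $F/i$. It maps $C(F)$ onto the normal cone of $Q_i$ at $F/i$. This proves the first claim, and it proves \eqref{eq:prob} for edges.

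The points $q_k$ are distinct by \eqref{eq:inversion}. So almost surely $g^\top q_k$ has a unique maximizer, and this maximizer is a vertex of $Q_i$. This gives \eqref{eq:prob} for non-edges and the last claim.
\end{proof}

By Lemma~\ref{lem:link} and \eqref{eq:inversion}, the angles do not depend on the ambient space and are invariant under M\"obius equivalence.

The next theorem follows from the fact that deleting vertices can only increase the remaining edge angles. Vertex deletion also appears in Biniaz's proof \cite{biniaz} of the toughness of planar Delaunay triangulations.

\begin{theorem}\label{thm:lp}
The edge angles of an inscribed polytope of dimension $d\ge3$ satisfy \eqref{eq:rivin}.
\end{theorem}

\begin{proof}
The first two lines of \eqref{eq:rivin} follow from Lemma~\ref{lem:link}. Let $2\le|U|\le n-2$, choose $b\notin U$, and let $\theta^b$ denote the edge angles of the polytope with vertex set $U\cup\{b\}$. For $i,j\in U$, the event in \eqref{eq:prob} for $\theta_{ij}$ is contained in the corresponding event for $\theta^b_{ij}$. Summing over ordered pairs of distinct elements of $U$, we get
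\[
\theta(\partial U)=|U|-\sum_{i,j\in U}\theta_{ij}\ \ge\ |U|-\sum_{i,j\in U}\theta^b_{ij}=\sum_{i\in U}\theta^b_{ib}=1.
\]

Suppose that $\theta(\partial U)=1$. Then, for every $b\notin U$, all of these inclusions of events are equalities up to null sets. Choose an edge $ij$ with $i\in U$ and $j\notin U$, and work in $Q_i$. For almost every $g$ in the normal cone at $q_j$, no $k\in U\setminus\{i\}$ maximizes $g^\top q_k$ among all indices. Hence no such $k$ maximizes it among the indices in $(U\cup\{b\})\setminus\{i\}$. By continuity, $g^\top q_k\le g^\top q_b$ on the whole cone. By \eqref{eq:y}, every $y\in C(\{i,j\})$ therefore satisfies
\[
\frac{\langle y,x_k\rangle}{D_{ik}}\le\frac{\langle y,x_b\rangle}{D_{ib}}\le0
\qquad\text{for all }k\in U\setminus\{i\},\ b\notin U.
\]
Consequently, a facet that contains $ij$ and a second vertex of $U$ contains the whole complement of $U$. By symmetry, a facet that contains $ij$ and a second vertex of the complement contains all of $U$.

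Since $d\ge3$, a facet through $ij$ has a third vertex. Both $U$ and its complement have at least two elements, so this facet contains every vertex, which is a contradiction.
\end{proof}

Theorem~\ref{thm:lp} leads to the linear program
\begin{equation}\label{pro:lp}
\begin{aligned}
\max_{\theta,\varepsilon}~~~&\varepsilon\\
s.t.~~~&\theta_e\ge\varepsilon, && e\in E,\\
&\theta(\partial U)=1, && |U|=1,\\
&\theta(\partial U)\ge1+\varepsilon, && 2\le|U|\le n-2,\\
&\varepsilon\ge0.
\end{aligned}
\end{equation}
If problem \eqref{pro:lp} is infeasible or has value zero, then no polytope of dimension at least three with this graph is inscribable, and linear programming duality provides a certificate. A violated cut constraint can be found with $O(n^4)$ minimum cut computations, by fixing two vertices on each side. So the problem can be solved in polynomial time \cite{gls}. The condition implies the independent set obstruction of \cite{gj}.

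The condition is not sufficient when $d=4$. Take a simplex with vertices $u_1,\ldots,u_5$, and for $i\le4$ stack a vertex $w_i$ on the facet opposite $u_i$. This polytope is not inscribable \cite[Theorem 1]{gz}. Assign $1/5$ to the edges $w_iu_5$, assign $4/15$ to the other edges $w_iu_j$, and assign $1/20$ to the edges $u_iu_j$. The sum at every vertex is one. Sets of two, three and four vertices span weight less than $1/2$, $1$ and $3/2$, respectively. Since $n=9$, these weights satisfy \eqref{eq:rivin}.

\section{Rigidity with respect to edge angles}\label{sec:rigidity}

In this section, we prove the main theorem. We first recall Rivin's estimate for 3-polytopes, then reduce the general case to the 3-faces, and finally deduce the rigidity statements.

\subsection{The 3-dimensional estimate}

The following lemma is a form of Rivin's concavity argument \cite{rivin94}. We include a proof because we need the cases of equality.

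\begin{lemma}\label{lem:three}
\begin{enumerate}
\item[(a)] Along a $C^1$ family of inscribed 3-polytopes of the same type, we have $\sum_e\dot\theta_e\dot\ell_e\le0$. If equality holds on an interval, then the polytopes in that interval are M\"obius equivalent.
\item[(b)] Two inscribed 3-polytopes of the same type satisfy $\sum_e(\theta'_e-\theta_e)(\ell'_e-\ell_e)\le0$. If equality holds, then they are M\"obius equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a vertex, triangulate by diagonals the 2-faces that do not contain it, and cone from that vertex. The same choices give a triangulation into nondegenerate tetrahedra for every polytope of the given type.

Let $\tau=\{i,j,k,l\}$ be one of the tetrahedra. By \eqref{eq:inversion}, each of its four vertex figures is a triangle with sides proportional to
\[
\sqrt{D_{ij}D_{kl}},\qquad\sqrt{D_{ik}D_{jl}},\qquad\sqrt{D_{il}D_{jk}}.
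\]
Let $\alpha^\tau\in\R^3$ be the vector of angles of this triangle, and write $\alpha^\tau_{ij}=\alpha^\tau_{kl}$ for the angle opposite the first side, and similarly for the others. In the vertex figure at $i$, the angle at $q_j$ is $\alpha^\tau_{ij}$. By the law of sines,
\begin{equation}\label{eq:sines}
\ell_{ij}+\ell_{kl}=2\log\sin\alpha^\tau_{ij}+c_\tau,
\end{equation}
where $c_\tau$ is the same for the three pairs of opposite edges.

On the convex set of positive $\alpha$ with $\alpha_1+\alpha_2+\alpha_3=\pi$, define
\[
f(\alpha)=\sum_{s=1}^3\int_0^{\alpha_s}\log\sin u\,du.
\]
With $c_s=\cot\alpha_s$, its Hessian in the coordinates $\alpha_1,\alpha_2$ is
\[
\begin{bmatrix}c_1+c_3&c_3\\c_3&c_2+c_3\end{bmatrix}.
\]
This matrix is positive definite, since $c_1+c_3=\sin\alpha_2/(\sin\alpha_1\sin\alpha_3)>0$ and its determinant is $c_1c_2+c_1c_3+c_2c_3=1$.

The tetrahedra that contain $i$ triangulate the polygon $Q_i$. So for an edge $e=ij$ of the triangulation, the sum $\sum_{\tau\supseteq e}\alpha^\tau_e$ equals $\pi-2\pi\theta_e$ if $e$ is an edge of the polytope, $\pi$ if $e$ is a diagonal of a 2-face, and $2\pi$ otherwise. In all cases, $2\pi\theta_e+\sum_{\tau\supseteq e}\alpha_e^\tau$ depends only on the type. Combining this with \eqref{eq:sines}, we obtain
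\begin{align*}
\pi\sum_e\dot\theta_e\dot\ell_e&=-\sum_\tau(\dot\alpha^\tau)^\top\nabla^2f(\alpha^\tau)\,\dot\alpha^\tau,\\
\pi\sum_e(\theta'_e-\theta_e)(\ell'_e-\ell_e)&=-\sum_\tau(\alpha'^{\tau}-\alpha^\tau)^\top\left(\nabla f(\alpha'^{\tau})-\nabla f(\alpha^\tau)\right).
\end{align*}
The terms $c_\tau$ drop out because the angle sum is constant. Both inequalities follow, and in both cases of equality the vectors $\alpha^\tau$ do not change.

It remains to show that two polytopes with the same vectors $\alpha^\tau$ are M\"obius equivalent. The ratios $\rho_{ij}=D'_{ij}/D_{ij}$ satisfy $\rho_{ij}\rho_{kl}=\rho_{ik}\rho_{jl}=\rho_{il}\rho_{jk}$ on each $\tau$, so they have the form $a_ia_j$ on $\tau$. This gives an isometry $L_\tau$ between the 4-dimensional spans of the two polytopes.

If $\tau$ and $\sigma$ share a triangle, then $L_\tau$ and $L_\sigma$ agree on the hyperplane spanned by that triangle. Hence they are equal or differ by the reflection in it. In both polytopes, the two tetrahedra lie on opposite sides of the triangle, so $L_\tau=L_\sigma$. The dual graph of the triangulation is connected, and therefore all $L_\tau$ coincide.
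\end{proof}

\subsection{Reduction to the 3-faces}

We use the Schl\"afli formula \cite{milnor}. For a $C^1$ family of convex spherical $m$-polytopes $K$ of fixed type with $m\ge2$, it states that
\[
\frac{d}{dt}\operatorname{vol}_m(K)=\frac1{m-1}\sum_G\operatorname{vol}_{m-2}(G)\,\dot\varphi_G,
\]
where $G$ runs over the faces of codimension two and $\varphi_G$ is the interior dihedral angle at $G$. Every 3-face $T$ of an inscribed polytope is itself inscribed, so it has its own edge angles $\theta_e(T)$.

\begin{lemma}\label{lem:variation}
Along a $C^1$ family of inscribed polytopes of the same type and of dimension $d\ge3$, every edge $e$ satisfies
\begin{equation}\label{eq:variation}
\dot\theta_e=\sum_{T\supseteq e}\gamma(T)\,\dot\theta_e(T),
\end{equation}
where $T$ runs over the 3-faces. Consequently,
\begin{equation}\label{eq:key}
\sum_e\dot\theta_e\dot\ell_e=\sum_T\gamma(T)\sum_{e\subseteq T}\dot\theta_e(T)\,\dot\ell_e\le0.
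\end{equation}
\end{lemma}

\begin{proof}
For $d=3$, equation \eqref{eq:variation} is trivial. Let $d\ge4$ and $e=ij$. Take the normal cone of $Q_i$ at $q_j$ in the $(d-1)$-dimensional direction space of $Q_i$, and let $K$ be its intersection with the unit sphere. This is a spherical polytope of fixed type and of dimension $m=d-2$. By Lemma~\ref{lem:link}, its volume is $\theta_e\operatorname{vol}(\mathcal S^m)$.

The faces of $K$ of codimension two come from the normal cones of the polygons $T/i$ with $T\supseteq e$. Again by Lemma~\ref{lem:link}, the face that belongs to $T$ has volume $\gamma(T)\operatorname{vol}(\mathcal S^{m-2})$. The outer normals of the two facets of $K$ through this face are the directions of the two edges of $T/i$ at $q_j$. So the dihedral angle there is the exterior angle of the polygon $T/i$ at $q_j$, which is $2\pi\theta_e(T)$.

Since $\operatorname{vol}(\mathcal S^m)=2\pi\operatorname{vol}(\mathcal S^{m-2})/(m-1)$, the Schl\"afli formula gives \eqref{eq:variation}. We multiply by $\dot\ell_e$, sum over the edges, and apply Lemma~\ref{lem:three}(a) to each $T$ to get \eqref{eq:key}.
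\end{proof}

To recover a polytope from its 3-faces, we use Cauchy's rigidity theorem \cite[Chapter 3]{alexandrov}. It states that two convex Euclidean polytopes of the same type and of dimension at least three are congruent if their corresponding facets are congruent, where all congruences respect the labels.

\begin{lemma}\label{lem:glue}
Let $P$ and $P'$ be inscribed polytopes of the same type and of dimension $d\ge3$. If all corresponding 3-faces are M\"obius equivalent, then so are $P$ and $P'$.
\end{lemma}

\begin{proof}
We use induction on $d$. Let $d\ge4$, so that corresponding facets are M\"obius equivalent by the induction hypothesis. Fix a vertex $i$, and let $U_i$ be the union of the vertex sets of the facets that contain $i$.

Let $F\ni i$ be a facet, with factors $a_k$. By \eqref{eq:inversion}, the map $q_k\mapsto q'_k$ for $k\in F\setminus\{i\}$ extends to a similarity of $F/i$ with ratio $1/a_i$. Adjacent facets of $Q_i$ share an edge because $\dim Q_i\ge3$, so $a_i$ does not depend on $F$.

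By Cauchy's theorem, there is a similarity from $Q_i$ to $Q'_i$ with ratio $1/a_i$ that respects the labels of the vertices. On each facet it agrees with the similarity above, so it maps $q_k$ to $q'_k$ for all $k\in U_i\setminus\{i\}$. By \eqref{eq:inversion}, we get $D'_{jk}=b_jb_kD_{jk}$ for all distinct $j,k\in U_i$, where $b_i=a_i$ and $b_j=D'_{ij}/(a_iD_{ij})$ for $j\neq i$. Hence there is an isometry $L_i$ between the spans of the two polytopes with $L_i(b_kx_k)=x'_k$ for $k\in U_i$.

If $ij$ is an edge, then $U_i\cap U_j$ contains two facets. The vectors $x_k$ with $k\in U_i\cap U_j$ therefore span the domain of $L_i$. The factors on this set are unique, so $L_i=L_j$. Since the graph of $P$ is connected, all $L_i$ coincide.
\end{proof}

\subsection{The rigidity theorems}

We can now prove the main theorem of this paper.

\begin{theorem}\label{thm:main}
For every $n$ there is a number $N(n)$ with the following property. For any numbers $(\theta_{ij})_{1\le i<j\le n}$, the inscribed polytopes with $n$ vertices, of dimension at least three, and with edge angles $\theta_{ij}$ form at most $N(n)$ M\"obius equivalence classes. Moreover, every $C^1$ family of such polytopes of a fixed type lies in a single class.
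\end{theorem}

\begin{proof}
We begin with the second claim. Along such a family, the left-hand side of \eqref{eq:key} vanishes. Every $\gamma(T)$ is positive and every inner sum is nonpositive, so every inner sum vanishes identically. By Lemma~\ref{lem:three}(a), each 3-face stays in one M\"obius class. By Lemma~\ref{lem:glue}, so does the polytope.

For the first claim, note that there are finitely many types with $n$ vertices and that every inscribed polytope is similar to an inscription. So it suffices to bound the number of classes among the inscriptions of one type of dimension $d\ge3$. These form a semialgebraic set $\mathcal R\subseteq(\R^d)^n$. By \eqref{eq:prob}, the function $\theta_{ij}$ on $\mathcal R$ is a constant multiple of the volume of
\[
\{g\in\R^d:\|g\|\le1,\ g^\top q_j\ge g^\top q_k\text{ for all }k\ne i\},
\]
and these sets form a semialgebraic family.

By a theorem of Comte, Lion and Rolin \cite{clr}, the volume in a semialgebraic family of bounded sets is a polynomial in globally subanalytic functions of the parameters and their logarithms. Hence the map $\theta$ on $\mathcal R$ is definable in the structure $\R_{\mathrm{an},\exp}$, which is o-minimal \cite{vdm}.

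We apply $C^1$ cell decomposition \cite[Chapters 3 and 7]{vdd} to the set $\{(\theta(V),V):V\in\mathcal R\}$, with the angle coordinates ordered first. If the decomposition has $N$ cells, then every fiber of $\theta$ is a union of at most $N$ cells of class $C^1$. Any two points of such a cell are joined by a $C^1$ path inside it. By the second claim, each of these cells lies in one M\"obius class.
\end{proof}

The bound on the dimension cannot be dropped, since all edge angles of every inscribed polygon equal $1/2$.

If the coefficients $\gamma(T)$ in \eqref{eq:variation} are replaced by constants, then we obtain uniqueness in every dimension, still from one number per edge. For $d=4$, the coefficients are already constant.

\begin{theorem}\label{thm:four}
Let $P$ and $P'$ be inscribed polytopes of the same type and of dimension $d\ge3$. For each edge $e$, denote $\kappa_e=\sum_{T\supseteq e}\theta_e(T)$, where $T$ runs over the 3-faces. If $\kappa=\kappa'$, then $P$ and $P'$ are M\"obius equivalent. In particular, if $d=4$ and $\theta=\theta'$, then $P$ and $P'$ are M\"obius equivalent.
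\end{theorem}

\begin{proof}
If $\kappa=\kappa'$, then
\[
0=\sum_e(\kappa'_e-\kappa_e)(\ell'_e-\ell_e)=\sum_T\sum_{e\subseteq T}\left(\theta_e(T')-\theta_e(T)\right)(\ell'_e-\ell_e).
\]
By Lemma~\ref{lem:three}(b), corresponding 3-faces are M\"obius equivalent, and Lemma~\ref{lem:glue} applies.

Now let $d=4$, and suppose that $e$ lies in $m_e$ facets. The polytope $K$ in the proof of Lemma~\ref{lem:variation} is a spherical $m_e$-gon with area $4\pi\theta_e$ and angle sum $2\pi\kappa_e$. Therefore $4\theta_e=2\kappa_e-(m_e-2)$, and $\theta$ determines $\kappa$.
\end{proof}

\section{A tight convex program}\label{sec:convex}

In this section, we construct a function of the Gram matrix whose gradient is given by the edge angles. We then use \eqref{eq:key} to show that this function is strictly concave and that the resulting convex program recovers every inscription. Throughout, we assume $n\ge4$.

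\subsection{Problem formulation}

Denote
\[
\cE=\{R\in\R^{n\times n}:R\succeq0,\ R_{ii}=1,\ R_{ij}<1\text{ for }i\ne j\}.
\]
This convex set consists of the Gram matrices of $n$ distinct unit vectors. Thus every $R\in\cE$ describes an inscribed polytope of some dimension, with $D_{ij}=2-2R_{ij}$. In the notation of \cite{cghw}, $R$ is the vertex block $A$ minus the all-one matrix.

Each $\theta_{ij}$ is continuous on $\cE$. Indeed, we may take the columns of $R^{1/2}$ as the vertices, and ties in \eqref{eq:prob} have probability zero.

For a centered Gaussian vector $\xi\in\R^n$ with covariance matrix $R$, we define
\begin{equation}\label{eq:W}
W(R)=\sqrt{2\pi}\int_0^\infty e^{u^2/2}\left(\Pr\left(\min_i\xi_i<u<\max_i\xi_i\right)-n\Pr(\xi_1>u)\right)du.
\end{equation}
This definition is modeled on the hyperbolic mean width, that is, the measure of the hyperplanes that meet the polytope. The subtracted term removes the divergence at the ideal vertices. The following lemma is proved in Appendix~\ref{app:gradient}.

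\begin{lemma}\label{lem:gradient}
The function $W$ is finite and continuous on $\cE$, and $W(R)\to-\infty$ as $\max_{i\ne j}R_{ij}\to1$. On the positive definite matrices in $\cE$, it is continuously differentiable with
\[
dW=\sum_{i<j}\theta_{ij}\,d\ell_{ij}.
\]
\end{lemma}

Given a polytope with edge set $E$ and weights $\lambda_e>0$ for $e\in E$, we consider the problem
\begin{equation}\label{pro:convex}\tag{P}
\begin{aligned}
\max_R~~~&W(R)-\sum_{ij\in E}\lambda_{ij}\,(2-2R_{ij})\\
s.t.~~~&R\in\cE.
\end{aligned}
\end{equation}
Problem \eqref{pro:convex} has no rank constraint, and it involves neither the dimension nor the facets of the polytope.

\subsection{Concavity and tightness}

\begin{theorem}\label{thm:concave}
The function $W$ is strictly concave on $\cE$. For distinct $R,R'\in\cE$, we have
\begin{equation}\label{eq:tangent}
W(R')<W(R)+\sum_{i<j}\frac{\theta_{ij}}{D_{ij}}\,(D'_{ij}-D_{ij}).
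\end{equation}
\end{theorem}

\begin{proof}
For $t\in[0,1]$, let $R_t=(1-t)R+tR'$, and let $\theta_{ij}(t)$ and $D_{ij}(t)$ be the corresponding data. Denote
\[
\delta_{ij}(t)=\frac{D'_{ij}-D_{ij}}{D_{ij}(t)},\qquad
p(t)=\sum_{i<j}\theta_{ij}(t)\,\delta_{ij}(t),\qquad
w(t)=\sum_{i<j}\theta_{ij}(t)\,\delta_{ij}(t)^2.
\]
Notice that $\dot\ell_{ij}=\delta_{ij}$ and $\dot\delta_{ij}=-\delta_{ij}^2$. We claim that, for $0\le s\le t\le1$,
\begin{equation}\label{eq:integrated}
W(R_t)-W(R_s)=\int_s^tp,\qquad p(t)-p(s)\le-\int_s^tw.
\end{equation}
If $R$ and $R'$ are positive definite, then the matrices $R_t$ describe a smooth family of simplices of dimension $n-1\ge3$. The first relation then follows from Lemma~\ref{lem:gradient}. The second follows from \eqref{eq:key}, since $\dot p=\sum_{i<j}\dot\theta_{ij}\dot\ell_{ij}-w$. In general, we replace each endpoint $Y$ by $(1-\varepsilon)Y+\varepsilon I_n$ and let $\varepsilon\to0$, using the continuity of $W$ and $\theta$.

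Next, we show that $w(t)>0$ for $0<t<1$. Let $v_i$ and $v'_i$ be unit vectors with Gram matrices $R$ and $R'$. The polytope of $R_t$ has vertices $(\sqrt{1-t}\,v_i,\sqrt t\,v'_i)$, so it has the same edges as the convex hull of the points $z_i=(v_i,v'_i)$.

Suppose that $w(t)=0$. Then $R_{ij}=R'_{ij}$ for each of these edges. Hence the linear function $(v,v')\mapsto v_i^\top v-v_i'^{\top}v'$ vanishes at $z_i$ and at all of its neighbors. A vertex and its neighbors affinely span the polytope, so this function vanishes at every $z_k$. As this holds for all $i$, we get $R=R'$, which is a contradiction.

By \eqref{eq:integrated}, the derivative $p$ of $t\mapsto W(R_t)$ is strictly decreasing. This proves strict concavity and gives $W(R')-W(R)<p(0)$, which is \eqref{eq:tangent}.
\end{proof}

Only the edges of the polytope of $R$ contribute to the sum in \eqref{eq:tangent}. For this reason, weights on the edges suffice in problem \eqref{pro:convex}.

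\begin{theorem}\label{thm:tight}
Let $P$ be a polytope with $n\ge4$ vertices. Problem \eqref{pro:convex} has a unique solution for every choice of weights. For every inscription of $P$, the solution for the weights
\[
\lambda_e=\theta_e/D_e,\qquad e\in E,
\]
is the Gram matrix of that inscription. In particular, $P$ is inscribable if and only if there are positive weights for which the solution is the Gram matrix of an inscription of $P$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gradient}, the objective is continuous and has compact superlevel sets, so a solution exists. It is unique by Theorem~\ref{thm:concave}. If $R$ is the Gram matrix of an inscription and $\lambda_e=\theta_e/D_e$, then \eqref{eq:tangent} states that every other $R'\in\cE$ has a smaller objective value.
\end{proof}

We note that Theorem~\ref{thm:tight} is also a uniqueness statement across all dimensions and types: the ratios $\theta_{ij}/D_{ij}$ determine an inscribed polytope up to congruence.

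\section{Conclusion}\label{sec:conclusion}

We extended three parts of Rivin's theory to inscribed polytopes of any dimension $d\ge3$. The edge angles satisfy the system \eqref{eq:rivin}. They determine the polytope up to finitely many M\"obius classes, and they determine the class of a 4-polytope of a given type. They also arise from a strictly concave function of the Gram matrix, which gives a convex program that is tight for suitable weights.

The main remaining question is whether Theorem~\ref{thm:main} holds with $N(n)=1$. We have not proved this, even within a fixed type of dimension $d\ge5$. Inequality \eqref{eq:key} shows that, on simplices, $W$ is locally concave in the variables $\ell_{ij}$, in which its gradient is $\theta$. However, $\cE$ is not convex in these variables, so global injectivity does not follow.

A second question is to describe which solutions of \eqref{eq:rivin} are the edge angles of inscribed polytopes. The example in Section~\ref{sec:angles} shows that further conditions are needed for a given type when $d=4$.

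Finally, the weights in Theorem~\ref{thm:tight} depend on the inscription. A natural heuristic would start from a solution $\theta$ of problem \eqref{pro:lp} and alternate between solving problem \eqref{pro:convex} and setting $\lambda_e=\theta_e/D_e$. We have not tested it, and a numerical comparison with the methods of \cite{cghw} would be of interest.

\appendix

\section{Gradient computation}\label{app:gradient}

We prove Lemma~\ref{lem:gradient}.

\subsection{Continuity and boundary behavior}

Suppose that $R_{ij}\le\rho_0$ for all $i\ne j$, where $0\le\rho_0<1$. By the Bonferroni inequalities and the Gaussian tail bound for $\xi_i+\xi_j$, we have, for $u>0$,
\[
0\le n\Pr(\xi_1>u)-\Pr\left(\min_i\xi_i<u<\max_i\xi_i\right)\le2\sum_{i<j}\Pr(\xi_i>u,\ \xi_j>u)\le n^2e^{-u^2/(1+\rho_0)}.
\]
Since $1/(1+\rho_0)>1/2$, the integrand in \eqref{eq:W} has an integrable bound that depends only on $n$ and $\rho_0$. For fixed $u$, the integrand is continuous on the compact closure of $\cE$, because we can take $\xi=R^{1/2}g$ and each event $\xi_i=u$ has probability zero. By dominated convergence, $W$ is finite and continuous on $\cE$.

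At a point of the closure with $R_{ij}=1$ for some $i\neq j$, we have $\xi_i=\xi_j$. The integrand is then at most $-e^{u^2/2}\Pr(\xi_1>u)$, which is of order $-1/u$ for large $u$, so its integral is $-\infty$. The integrand is always nonpositive, and Fatou's lemma shows that $W\to-\infty$ near such a point.

\subsection{The derivative}

Let $R$ be positive definite, fix $i<j$, and denote $\rho=R_{ij}$ and $G_u=\Pr(\max_k\xi_k\le u)$. By the symmetry of $\xi$, the first probability in \eqref{eq:W} equals $1-G_u-G_{-u}$. Plackett's formula \cite{plackett} states that
\[
\frac{\partial G_u}{\partial\rho}=\frac{e^{-u^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,H(u),
\qquad H(u)=\Pr\left(\max_k\xi_k\le u\ \Big|\ \xi_i=\xi_j=u\right).
\]
Let $\phi_\sigma$ be the density of a centered normal variable with variance $\sigma^2=(1+\rho)/(1-\rho)$. Then
\[
\sqrt{2\pi}\,e^{u^2/2}\,\frac{\partial G_u}{\partial\rho}=\frac{\phi_\sigma(u)H(u)}{1-\rho}.
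\]
This expression has a locally uniform integrable bound, so we may differentiate \eqref{eq:W} under the integral sign and obtain
\begin{equation}\label{eq:dW}
\frac{\partial W}{\partial\rho}=-\frac1{1-\rho}\int_{-\infty}^\infty\phi_\sigma(u)H(u)\,du.
\end{equation}

It remains to identify the integral. The elements of $\{i,j\}^\perp$ are the vectors
\[
y=(u,h),\qquad h=\frac{u}{1+\rho}(v_i+v_j)+h_0,\qquad h_0\perp v_i,v_j,
\]
and they satisfy
\[
\langle y,y\rangle=u^2/\sigma^2+\|h_0\|^2,\qquad \langle y,x_k\rangle=h^\top v_k-u.
\]
So if $y$ is standard Gaussian in $\{i,j\}^\perp$, then $u$ has density $\phi_\sigma$ and $h_0$ is an independent standard Gaussian vector. Given $u$, the vector $(h^\top v_k)_k$ has the law of $\xi$ conditioned on $\xi_i=\xi_j=u$.

The polytope is a simplex, so $ij$ is an edge. Therefore, the integral in \eqref{eq:dW} is the Gaussian measure of $C(\{i,j\})$, which is $\theta_{ij}$. Since $\partial\ell_{ij}/\partial\rho=-1/(1-\rho)$, we get $dW=\sum_{i<j}\theta_{ij}\,d\ell_{ij}$. \qed

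\end{document}
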